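# On the Critical Exponents of Power Decay Designs for Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Lasso recovers the signs of a sparse linear model is governed by the Irrepresentable Condition. Zhao and Yu (2006) showed that the condition holds for every model when the predictors have correlations $\rho^{|i-j|}$. We determine how far this result extends when the predictors are not arranged on a line.

Let the correlations be $\rho^{d(i,j)^\alpha}$, and let $q\ge2$. We prove that the condition holds for all models with at most $q$ predictors, all $0<\rho<1$ and all metrics $d$ if and only if
$$\alpha\le\log_2\frac{2q-2}{2q-3}.$$
For Euclidean distances of unrestricted dimension, the exact threshold is $2\log\frac q{q-1}\big/\log\frac{2q}{q-1}$. Both thresholds are of order $1/q$. This order cannot be improved on the lattice $\mathbb Z^3$, and it can be improved by at most a factor of order $\log q$ on $\mathbb Z^2$.

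The proofs also give the largest power that turns every metric on $N$ points into the effective resistance of an electrical network.

**Keywords:** Lasso, Irrepresentable Condition, power decay correlation, kriging, resistance metric

## 1. Introduction

Consider the linear model $Y_n=\mathbf X_n\beta^n+\varepsilon_n$ with $p$ predictors, and the Lasso estimate (Tibshirani, 1996)
$$\hat\beta^n(\lambda)=\arg\min_\beta\|Y_n-\mathbf X_n\beta\|_2^2+\lambda\|\beta\|_1 .$$
Write $C=\mathbf X_n'\mathbf X_n/n$ and let $S$ be the support of $\beta^n$. Zhao and Yu (2006) showed that consistent recovery of the signs essentially amounts to the Irrepresentable Condition
$$|C_{jS}C_{SS}^{-1}\operatorname{sign}(\beta^n_S)|<1\qquad(j\notin S).$$
Meinshausen and Bühlmann (2006) found a similar condition for graphical models. Since the support and signs are unknown, a guarantee given in advance requires
$$\|C_{SS}^{-1}C_{Sj}\|_1<1\qquad\text{for all }|S|\le q,\ j\notin S. \tag{1}$$
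This is also the exact recovery condition of Tropp (2004).

Two of Zhao and Yu's sufficient conditions are constant positive correlation (their Corollary 1) and power decay correlation $\rho^{|i-j|}$ (their Corollary 3). The second allows strongly correlated neighbors and models of any size. Its proof uses the Markov property along a line, which is unavailable for predictors indexed by pixels, sites or vertices of a graph.

We study the family
$$C_{ii}=1,\qquad C_{ij}=\rho^{\,d(i,j)^\alpha}\quad(i\ne j),\qquad 0<\rho<1,\ \alpha>0, \tag{2}$$
where $d$ is a metric on the predictors. Constant correlation is the limit $\alpha\to0$, and power decay is the case $\alpha=1$ on a line. We ask for which $\alpha$ condition (1) holds whatever the geometry.

Earlier positive results concern special geometries. On the line, Song et al. (2013) verified the non-strict form of (1) for the exponential and Brownian bridge kernels. Elvira et al. (2021) treated completely monotone functions of $|s-t|^\alpha$ for $\alpha\le1$, which covers (2) on the line. They also gave counterexamples in higher dimensions for functions of $\sum_k|s_k-t_k|^\alpha$. For ultrametric $d$, condition (1) follows from Martínez et al. (1994). Ultrametrics are exactly the metrics whose positive powers are all metrics, so our first theorem is a sharp quantitative version of that result for correlation matrices.

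There is a parallel question in distance geometry. Blumenthal (1953) showed that the square root of any four-point metric is Euclidean. Deza and Maehara (1990) showed that for $N$ points the corresponding exponent is of order $1/N$, and conjectured that complete bipartite graphs are extremal. We need the stronger property that $d^\alpha$ is an effective resistance, and for this property we find the exact exponent for every $N$.

Section 2 states the results and Section 3 gives the extremal designs. Section 4 discusses what remains open. The remaining proofs are in the appendix.

## 2. Power Decay Designs and Irrepresentable Conditions

We call the entries of $C_{SS}^{-1}C_{Sj}$ the *regression coefficients* of $j$ on $S$. Throughout, $r<1$ is an upper bound on the off-diagonal entries of $C$.

**Definition 1** A symmetric matrix $C$ with unit diagonal is **$q$-irrepresentable with margin $\eta>0$** if its principal submatrices of order at most $q+1$ are positive definite and $\|C_{SS}^{-1}C_{Sj}\|_1\le1-\eta$ whenever $|S|\le q$ and $j\notin S$.

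This gives Zhao and Yu's Strong Irrepresentable Condition for all supports of size at most $q$ and all signs. For a general metric, the whole matrix (2) need not be positive semidefinite. Our positive results do not require it to be.

The critical case turns out to be $\rho\to1$, which is described by the matrix $R=(d(i,j)^\alpha)$.

**Definition 2** A symmetric matrix $R$ with zero diagonal is **strictly negative** on a set $S$ if $v'Rv<0$ for every nonzero $v$ supported on $S$ with zero sum.

**Definition 3** Let $R$ be strictly negative on $S$, and let $\delta_j$ denote the $j$th unit vector. The **kriging weights** of $j\notin S$ on $S$ form the unique vector $a$ on $S$ with sum one for which $R(\delta_j-a)$ is constant on $S$. The **equilibrium weights** of $S$ form the unique vector $w$ on $S$ with sum one for which $Rw$ is constant on $S$.

The signs of these weights control the design for every $\rho$.

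**Proposition 1.** Let $R$ be strictly negative on a finite set $W$, and let $C_{ij}=\rho^{R_{ij}}$.

(a) Suppose that, for all subsets of $W$, all kriging and equilibrium weights are positive. Then for every $0<\rho<1$, $S\subset W$ and $j\in W\setminus S$, the regression coefficients of $j$ on $S$ are nonnegative and sum to at most $1-(1-\sqrt r)^{2|S|}$.

(b) Suppose that $j$ has negative equilibrium weight in $W$. Then for $\rho$ close to 1, the regression coefficients of $j$ on $W\setminus\{j\}$ sum to more than one.

### 2.1 Arbitrary Metrics

**Theorem 1.** Let $q\ge2$ and
$$\alpha_q=\log_2\frac{2q-2}{2q-3}.$$

(a) If $\alpha\le\alpha_q$, then for every finite metric space and every $\rho$, the matrix (2) is $q$-irrepresentable with margin $(1-\sqrt r)^{2q}$. Its regression coefficients on at most $q$ predictors are nonnegative.

(b) If $\alpha>\alpha_q$, there is a metric on $q+1$ points for which, for all $\rho$ close to 1, the matrix (2) is positive definite and the norm in (1) exceeds one for some $S$ and $j$.

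Part (a) has no dependence on $p$, and the distances may range over arbitrarily many scales. Nevertheless, the extremal metric takes only two nonzero values.

### 2.2 Euclidean Distances

**Theorem 2.** Let $q\ge2$ and
$$\alpha_q^E=\frac{2\log\frac{q}{q-1}}{\log\frac{2q}{q-1}}.$$

(a) If $\alpha\le\alpha^E_q$, the conclusions of Theorem 1(a) hold for every finite subset of every Euclidean space.

(b) If $\alpha>\alpha_q^E$, there are $q+1$ points in $\mathbb R^{q-1}$ for which, for all $\rho$ close to 1, the regression coefficients of one point on the others sum to more than one. The matrix (2) is positive definite when $\alpha\le2$.

As $q\to\infty$, we have $\alpha_q\sim1/(2q\log2)$ and $\alpha_q^E\sim2/(q\log2)$. Euclidean structure therefore gains a factor of four.

The example in Theorem 2(b) has growing dimension, but high dimension is not the reason the threshold tends to zero.

**Theorem 3.** In each of the following cases there is a set of at most $q+1$ lattice points for which, with Euclidean distance and $\rho$ close to 1, the regression coefficients of one point on the others sum to more than one.

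(a) The lattice is $\mathbb Z^3$ and $6/(q-1)\le\alpha<2$.

(b) The lattice is $\mathbb Z^2$, $0<\alpha\le1$ and $q\ge(13/\alpha)\log_2(40/\alpha)$.

The critical exponent is thus of exact order $1/q$ in every dimension from three on. In the plane it lies between orders $1/q$ and $(\log q)/q$. On the line it equals 1 for all $q\ge2$, by the results cited in the introduction and Theorem 2(b) with $q=2$. The failures in Theorems 2 and 3 occur for models whose nonzero coefficients are all positive.

### 2.3 Sufficient Conditions and Other Consequences

Theorem 1 gives a test that needs no knowledge of an underlying geometry and takes $O(p^3)$ operations for any $q$.

**Corollary 1. (Three-Point Test)** Let $C$ be a correlation matrix with off-diagonal entries in $(0,r]$, and let $q\ge2$. If the numbers $(-\log C_{ij})^{1/\alpha_q}$ satisfy the triangle inequality, then $C$ is $q$-irrepresentable with margin $(1-\sqrt r)^{2q}$. The statement is false for every smaller positive exponent.

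**Corollary 2. (Nearly Constant Correlation)** The same conclusion holds if all off-diagonal entries lie in $[r^\kappa,r]$, where $\kappa=(2q-2)/(2q-3)$. No larger $\kappa$ works for all $r<1$.

The next corollary returns to Lasso.

**Corollary 3. (Sign Consistency)** Fix $q\ge2$ and $r<1$. Suppose each $\mathbf X_n'\mathbf X_n/n$ satisfies the hypotheses of Theorem 1(a) or 2(a), with off-diagonal entries at most $r$. Let the noise be i.i.d. centered Gaussian. Suppose $\beta^n$ has at most $q$ nonzero entries, each of magnitude at least $Mn^{(c_2-1)/2}$, and $p=O(e^{n^{c_3}})$, where $M>0$ and $0\le c_3<c_2\le1$. Then Lasso is strongly sign consistent.

Conversely, suppose $\mathbf X_n'\mathbf X_n/n$ converges to one of our positive definite counterexamples, and the largest squared row norm is $o(n)$. By Theorem 2 of Zhao and Yu, there is then a fixed model of size at most $q$ for which Lasso is not even general sign consistent.

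**Corollary 4. (Resistance Metrics)** Let $N\ge3$. The function $d^\alpha$ is, for every metric $d$ on $N$ points, the effective resistance of a network on those points if and only if
$$\alpha\le\log_2\frac{2N-4}{2N-5}.$$
For Euclidean metrics on $N$ points, the exact condition is $\alpha\le\alpha^E_{N-1}$.

## 3. Examples

The examples below are exact computations. The first two prove Theorems 1(b) and 2(b).

### 3.1 Example 1: Two Groups of Predictors

Let $\alpha>\alpha_q$ and $s=q-1$. Choose $\kappa\le2^\alpha$ with
$$\frac{2s}{2s-1}<\kappa<\frac{4s}{3s-2}.$$
Divide $q+1$ predictors into a pair $\{i,j\}$ and a group $S$ of size $s$. Put distance 1 between the groups and distance $\kappa^{1/\alpha}$ within each group. All distances lie in $[1,2]$, so this is a metric.

Zero-sum vectors within a group are eigenvectors of $C$ with eigenvalue $1-\rho^\kappa$. Hence $C$ is positive definite if
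$$(1+\rho^\kappa)\big(1+(s-1)\rho^\kappa\big)>2s\rho^2 .$$
The two sides agree at $\rho=1$, where their derivatives are $\kappa(3s-2)<4s$. So the inequality holds for $\rho$ slightly below 1.

Regress $i$ on $S\cup\{j\}$. By symmetry, the normal equations reduce to two, and the coefficients on $S$ sum to
$$\frac{s\rho(1-\rho^\kappa)}{1+(s-1)\rho^\kappa-s\rho^2}\ \longrightarrow\ \frac{s\kappa}{2s-(s-1)\kappa}>1\qquad(\rho\to1).$$

### 3.2 Example 2: A Simplex and Its Center

Put the relevant predictors at the $q$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{q-1}$. Put an irrelevant predictor at the center. The edge length is $D=\sqrt{2q/(q-1)}$, and the regression coefficients of the center sum to
$$\frac{q\rho}{1+(q-1)\rho^{D^\alpha}}.$$
This exceeds one for $\rho$ close to 1 whenever $(q-1)D^\alpha>q$, that is, whenever $\alpha>\alpha_q^E$. Positive definiteness of (2) for Euclidean distances and $\alpha\le2$ is classical.

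For instance, ordinary exponential correlation ($\alpha=1$) fails in the plane with $q=3$ and $\rho=0.8$, where the sum is about $1.017$. Table 1 lists further thresholds.

| $q$ | 2 | 3 | 4 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| $\alpha_q$ | 1 | 0.415 | 0.263 | 0.193 | 0.082 | 0.015 |
| $\alpha_q^E$ | 1 | 0.738 | 0.587 | 0.487 | 0.264 | 0.057 |

Table 1: Critical exponents for arbitrary and for Euclidean metrics.

## 4. Discussions

Power decay on a line is a common design in Lasso simulations, and our results show how special it is. On the planar lattice, no fixed positive exponent guarantees the Irrepresentable Condition for all model sizes and all $\rho$. A guarantee for size $q$ in every geometry requires correlations that decay very slowly, and Theorems 1 and 2 say exactly how slowly. These are worst-case statements, and a particular support or a smaller $\rho$ may behave better.

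Two questions remain open here. We have not closed the logarithmic gap in the plane. We have also not optimized the margin $(1-\sqrt r)^{2q}$. It is independent of $p$ and of the geometry but decays with $q$, which is why Corollary 3 keeps $q$ bounded.

## Appendix A. Proofs

### A.1 Kriging Identities and Proposition 1

Call a vector with zero sum a *contrast*, and put $\langle\mu,\nu\rangle=-\frac12\mu'R\nu$. Strict negativity on $S$ says that this is an inner product on the contrasts supported on $S$. The vector $Rv$ is constant on $S$ exactly when $v$ is orthogonal to those contrasts. This gives existence and uniqueness of the weights in Definition 3, and their continuity in $R$.

Write $e_{j,S}=\delta_j-a$, where $a$ is the vector of kriging weights of $j$ on $S$. We use three standard identities. In the first two, $R$ is strictly negative on $S\cup\{j\}$.

First, let $i\notin S\cup\{j\}$, and now let $a$ be the kriging weights of $i$ on $S$. Define
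$$Q_{lm}=R_{il}+R_{jm}-R_{ij}-R_{lm}\qquad(l,m\in S).$$
For every $l\in S$ we have $2\langle e_{i,S},e_{j,S}\rangle=2\langle\delta_i-a,\delta_j-\delta_l\rangle=(Qa)_l$. One Gram–Schmidt step therefore gives
$$\text{weight of }j\text{ in the kriging of }i\text{ on }S\cup\{j\}=\frac{(Qa)_l}{2\langle e_{j,S},e_{j,S}\rangle}. \tag{3}$$

Second, let $w$ and $\tilde w$ be the equilibrium weights of $S$ and $S\cup\{j\}$, with $Rw=\sigma$ on $S$. Then $\tilde w=w+\tilde w_je_{j,S}$. Pairing with $e_{j,S}$ gives
$$\tilde w_j=\frac{(Rw)_j-\sigma}{2\langle e_{j,S},e_{j,S}\rangle}. \tag{4}$$

Third, let $R$ be strictly negative on $T$, where $|T|\ge2$, and let $w$ be the equilibrium weights of $T$. Let $L$ have rows $L_j=e/\langle e,e\rangle$, where $e=e_{j,T\setminus\{j\}}$. Then $\langle L_j,\nu\rangle=\nu_j$ for every contrast $\nu$ on $T$. Hence $L_{ij}=\langle L_j,L_i\rangle$ is symmetric, and
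$$L\mathbf 1=0,\qquad-\tfrac12LR=I-w\mathbf 1'. \tag{5}$$
This is the correspondence between simplices and Laplacians described by Fiedler (2011).

Call a symmetric nonnegative matrix a *potential* if it is invertible and its inverse has nonpositive off-diagonal entries and nonnegative row sums. We use the following theorem of Dellacherie et al. (2009); for inverse $M$-matrices see also Chen (2007).

*Raising every entry of a potential to a fixed power at least one gives a potential.*

**Proof of Proposition 1.** Write $\rho=e^{-\theta}$. By strict negativity, $R$ is the matrix of squared distances between distinct points of a Euclidean space. Thus $C$ is a Gaussian kernel matrix and is positive definite. If $a$ is the vector of regression coefficients of $j$ on $S$, and $T=S\cup\{j\}$, then
$$\text{row }j\text{ of }C_{TT}^{-1}\text{ is }(\delta_j-a)/v,\qquad v=1-C_{jS}a\in(0,1]. \tag{6}$$

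(a) Restrict all matrices to $T$, and let $Rw=\sigma\mathbf 1$ for its equilibrium weights $w$. By (5), for large $k$,
$$\Big(\mathbf 1\mathbf 1'-\frac\theta kR\Big)^{-1}=\frac k{2\theta}L+\frac{ww'}{1-\theta\sigma/k}.$$
The off-diagonal entries of $L$ are negative and $w$ is positive. So $\mathbf 1\mathbf 1'-\theta R/k$ is a potential for large $k$, as is its $k$th entrywise power. These powers converge to the invertible matrix $C_{TT}$, which is therefore a potential. By (6), the regression coefficients are nonnegative and sum to at most one. This holds for every $\rho$.

We obtain the margin by induction on $s=|S|$. Put $\eta_s=(1-\sqrt r)^{2s}$ and $f=C_{SS}^{-1}\mathbf 1$. Then $f_l\ge\eta_{s-1}$ for all $l\in S$. This is trivial for $s=1$, and otherwise follows from (6) and the induction hypothesis.

Let $K$ be the entrywise square root of $C$, and let $b$ be its vector of regression coefficients of $j$ on $S$. Applying the first step with $\sqrt\rho$ gives $b\ge0$ and $\sum b_m\le1$. Thus $K_{jl}=\sum_mb_mK_{ml}$ is the mean of a random variable that takes the value $K_{ml}$ with probability $b_m$, and zero otherwise. This variable equals one with probability at least $b_l$, so its variance is at least $b_l\eta_1$. Hence
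$$C_{jl}\le\sum_mb_mC_{ml}-b_l\eta_1 .$$
Multiplying by $f_l$ and summing over $l$ gives
$$\sum_la_l\le(1-\eta_1\eta_{s-1})\sum_mb_m\le1-\eta_s .$$

(b) The vector $C^{-1}\mathbf 1/(\mathbf 1'C^{-1}\mathbf 1)$ gives the equilibrium weights of the matrix $(\mathbf 1\mathbf 1'-C)/\theta$. That matrix tends to $R$ as $\theta\to0$. So $(C^{-1}\mathbf 1)_j<0$ for small $\theta$, and (6) gives the claim. ∎

### A.2 Equilibrium Weights

From now on $R_{ij}=d(i,j)^\alpha$. For $0<\alpha<1$ put
$$g=2^\alpha-1,\qquad\Psi(y)=(1+y)^\alpha-1,\qquad V(y)=(1+y)^{2\alpha}-1,$$
$$\Omega(y)=(1+y)^\alpha\Psi(y),\qquad h(v)=\frac{\alpha v}{1-(1-v)^\alpha}.$$
Note that $V+\Psi^2=2\Omega$.

**Lemma 1.** We have $y\Psi'(y)/\Psi(y)=h(y/(1+y))$, and $h'$ is concave on $(0,1)$. The function $\log\Psi$ is concave in $\log y$. So is $\log\Omega$ when $\alpha\le1/3$. In particular, for constants $\gamma,\gamma'$ depending on $\alpha$,
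$$\Psi(y)\Psi(z)\le\Psi(\sqrt{yz})^2,\qquad\Psi(y)\le gy^\gamma,$$
and, when $\alpha\le1/3$, $\Omega(y)\le g(1+g)y^{\gamma'}$.

**Proof.** The first identity follows by differentiation. Expand $1/h(v)=\sum_{k\ge0}c_kv^k$. Then $c_0=1$, and the ratios $c_k/c_{k-1}=(k-\alpha)/(k+1)$ are positive and increasing. For any such series, the theorem of Kaluza (1928) says that the reciprocal is $1-\sum_{k\ge1}b_kv^k$ with $0\le b_k\le c_k$. Here $b_1=(1-\alpha)/2$. So $h'$ is concave and $h'\le-(1-\alpha)/2$.

With $v=y/(1+y)$, the derivatives of $\log\Psi$ and $\log\Omega$ in $\log y$ are $h(v)$ and $h(v)+\alpha v$. The first is decreasing, and the second is nonincreasing when $\alpha\le1/3$. The stated inequalities are midpoint concavity and the tangent bounds at $y=1$. ∎

**Lemma 2.** Suppose $\alpha<\alpha_q$, or suppose $d$ is Euclidean and $\alpha<\alpha_q^E$. Let $a$ be a probability vector on a set $S$ of at most $q$ points, and let $j\notin S$. Then $\min_{l\in S}(Ra)_l<(Ra)_j$.

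**Proof.** Put $x_m=d(j,m)$.

*Metric case.* Choose $l$ to maximize $a_lx_l^{\alpha-\gamma}$. The triangle inequality and Lemma 1 give
$$(Ra)_j-(Ra)_l\ge a_lx_l^\alpha-\sum_{m\ne l}a_mx_m^\alpha\Psi(x_l/x_m)\ge a_lx_l^\alpha\big(1-(q-1)g\big).$$
This is positive because $g<1/(2q-3)\le1/(q-1)$.

*Euclidean case.* For $1<t<2$ there is a constant $c_t>0$ with
$$(x+y)^t-x^t-y^t=c_t\int_0^\infty(1-e^{-\lambda x})(1-e^{-\lambda y})\lambda^{-1-t}\,d\lambda .$$
Cauchy–Schwarz gives the known inequality
$$(x+y)^t\le x^t+y^t+(2^t-2)(xy)^{t/2}. \tag{7}$$

Put $j$ at the origin and call the other points $\zeta_m$, so that $|\zeta_m|=x_m$. Let $\tau=1-\alpha/2$ and $b_l=a_lx_l^{\alpha-2}$. Symmetrizing in $l$ and $m$,
$$2\sum_lb_l\big[(Ra)_l-(Ra)_j\big]=\sum_{l,m}b_lb_mE_{lm},$$
where
$$E_{lm}=(x_l^{2\tau}+x_m^{2\tau})|\zeta_l-\zeta_m|^\alpha-x_l^2-x_m^2 .$$
Apply Young's inequality $AD^\alpha\le\tau A^{1/\tau}+\frac\alpha2D^2$, and then (7) with $t=1/\tau$. With $\xi=2^{1/\tau-1}-1$, this gives
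$$E_{lm}\le2\tau\xi\,x_lx_m-\alpha\,\zeta_l\cdot\zeta_m\qquad(l\ne m).$$
Also $E_{ll}=-2\tau x_l^2-\alpha\,\zeta_l\cdot\zeta_l$. Writing $u_l=b_lx_l$, we obtain
$$\sum_{l,m}b_lb_mE_{lm}\le-\alpha\Big|\sum_lb_l\zeta_l\Big|^2+2\tau\Big(\xi\sum_{l\ne m}u_lu_m-\sum_lu_l^2\Big)\le2\tau\big((q-1)\xi-1\big)\sum_lu_l^2 .$$
The hypothesis $\alpha<\alpha_q^E$ is equivalent to $(q-1)\xi<1$. So the sum is negative, and the lemma follows. ∎

Under the hypotheses of Lemma 2, induction with (4) now shows that *every set of at most $q+1$ points on which $R$ is strictly negative has positive equilibrium weights.*

### A.3 Proof of Theorem 1

The main step is a sharp inequality for four points.

**Lemma 3.** Let $0<\alpha<1$. For positive $b,c,b',c'$, put
$$H=\min(b+c,\,b'+c')^\alpha+\min(b+c',\,b'+c)^\alpha-b^\alpha-b'^\alpha .$$
Then
$$H\le\frac{(bb')^\alpha}{\big((b+c)(b'+c')\big)^{\alpha/2}}\left[V\Big(\sqrt{\tfrac{cc'}{bb'}}\Big)+\Psi\Big(\frac cb\Big)\Psi\Big(\frac{c'}{b'}\Big)\right].$$

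**Proof.** By symmetry assume $b'+c'\ge b+c$. Multiplying $b'$ and $c'$ by $\lambda$ multiplies the right side by $\lambda^{\alpha/2}$. We show that $\lambda\,dH/d\lambda\le\alpha H/2$ as long as $b'+c'\ge b+c$.

Let $\Delta(x)=(x+c)^\alpha-x^\alpha$, which is positive and decreasing. Then $H=\Delta(b)+G$, where $G=\min(b+c',b'+c)^\alpha-b'^\alpha$. There are two cases.

- Where the minimum is $b'+c$, we have $G=\Delta(b')$. So $H$ is positive and decreasing in $\lambda$.
- Where the minimum is $b+c'$, adding $b+c'\le b'+c$ to $b+c\le b'+c'$ gives $b\le b'$. Hence $G\le\Delta(b')\le\Delta(b)$, and
$$\lambda\frac{dH}{d\lambda}=\alpha\big[c'(b+c')^{\alpha-1}-b'^\alpha\big]\le\alpha G\le\frac{\alpha H}2 .$$

Thus $\lambda^{-\alpha/2}H$ is nonincreasing, and it suffices to treat $b'+c'=b+c$. By homogeneity and symmetry, take both sums equal to one and $b\le b'$, so that $c'\le c$. Then
$$\frac H{(bb')^\alpha}=\Big(\frac{b+c'}{bb'}\Big)^\alpha-1+(b^{-\alpha}-1)(b'^{-\alpha}-1).$$
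The last product is $\Psi(c/b)\Psi(c'/b')$. Finally,
$$b+c'=bb'+cc'+2bc'\le\big(\sqrt{bb'}+\sqrt{cc'}\big)^2,$$
which bounds the first two terms by $V(\sqrt{cc'/(bb')})$. ∎

The last step is an instance of the Ptolemy inequality for the square root of a metric (Foertsch et al., 2007).

**Lemma 4.** Let $i,j$ be distinct points outside a set $S$ of size $s\ge1$, and suppose $2^\alpha\le2s/(2s-1)$. For every probability vector $a$ on $S$ there is an $l$ with $(Qa)_l\ge0$. The inequality can be taken strict if $2^\alpha<2s/(2s-1)$.

**Proof.** For $s=1$ this is the triangle inequality. For $s\ge2$, put $\alpha^*=\log_2\frac{2s}{2s-1}$. Replacing $d$ by the metric $d^{\alpha/\alpha^*}$, we may assume $\alpha=\alpha^*$, so that $g=1/(2s-1)$.

Put $x_l=d(i,l)$, $y_l=d(j,l)$, $z_l=y_l/x_l$ and $\phi(z)=\Psi(z)\Psi(1/z)$. By Lemma 1, $\log\phi$ is even and concave in $\log z$. So $\phi$ is nonincreasing in $|\log z|$, and $\phi\le g^2$.

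Rescale the rows and columns of $Q$ by positive numbers:
$$\hat Q_{lm}=Q_{lm}\frac{\big((x_l+y_l)(x_m+y_m)\big)^{\alpha/2}}{(x_ly_m)^\alpha},\qquad\hat a_m=\frac{a_my_m^\alpha}{(x_m+y_m)^{\alpha/2}}.$$
Then $(Qa)_l$ and $(\hat Q\hat a)_l$ have the same sign. We have $\hat Q\ge A$ entrywise, where
$$A_{ll}=1-\phi(z_l),\qquad A_{lm}=-V\big(\sqrt{z_l/z_m}\big)-\Psi(z_l)\Psi(1/z_m)\quad(l\ne m).$$
On the diagonal this follows from $d(i,j)\le x_l+y_l$. Off the diagonal it follows from the triangle inequality and Lemma 3 with $(b,c,b',c')=(x_l,y_l,y_m,x_m)$.

We will find $l$ with $\hat a_l>0$ and $(A\hat a)_l\ge0$. This also proves the strict assertion: if the original exponent was below $\alpha^*$, the new metric has strict triangle inequalities, so $\hat Q_{ll}>A_{ll}$.

*Case $s\ge3$.* Here $\alpha\le\log_2(6/5)<1/3$. By Lemma 1, for $l\ne m$,
$$A_{lm}\ge-2\Omega\big(\sqrt{z_l/z_m}\big)\ge-2g(1+g)(z_l/z_m)^{\gamma'/2}.$$
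Choose $l$ to maximize $\hat a_lz_l^{-\gamma'/2}$. Then
$$(A\hat a)_l\ge\hat a_l\big[1-g^2-2(s-1)g(1+g)\big]=\hat a_l(1+g)\big[1-(2s-1)g\big]=0 .$$

*Case $s=2$.* Here $2^\alpha=4/3$, $g=1/3$ and $0.415<\alpha<0.416$. If one entry of $\hat a$ is zero, choose the other index. Otherwise it suffices to prove $\det A\ge0$, since two negative entries of $A\hat a$ would force $\det A<0$.

Label $S$ so that $y=\sqrt{z_1/z_2}\ge1$, and put
$$v=\frac y{1+y},\qquad u=1-v,\qquad k=(4uv)^\alpha\in(0,1],\qquad\phi=\phi(y).$$
One of $|\log z_1|$ and $|\log z_2|$ is at least $\log y$, so $\phi(z_1)+\phi(z_2)\le1/9+\phi$. When the determinant is expanded, the two terms $\phi(z_1)\phi(z_2)$ cancel. Using Lemma 1,
$$\begin{aligned}
1-\det A&\le\tfrac19+\phi+V(y)V(1/y)+V(y)\Psi(1/y)^2+V(1/y)\Psi(y)^2\\
&=\tfrac19+\phi-\phi^2+4\Omega(y)\Omega(1/y)\\
&\le\frac{10}{81}+\frac{(64+7k)\phi}{9k}.
\end{aligned}$$
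The last line uses $\Omega(y)\Omega(1/y)=16\phi/(9k)$ and $\phi^2\ge2\phi/9-1/81$. It remains to show that
$$9\phi\le\frac{71k}{64+7k}. \tag{8}$$

Suppose first that $k\le1/64$. We have $\Psi(y)\le y^\alpha$, $\Psi(1/y)\le\alpha/y$ and $1/y\le4uv$. Hence
$$9\phi\le9\alpha k^{(1-\alpha)/\alpha}\le4k^{1.4}\le k,$$
which implies (8).

Now suppose that $k\ge1/64$. Since $h'$ is concave,
$$\frac{d\log\phi}{d\log y}=h(v)-h(u)\le(v-u)h'(\tfrac12)=-(12\alpha-4)\,\alpha(v-u).$$
Also $d\log k/d\log y=-\alpha(v-u)$. Integrating from $y=1$ gives $9\phi\le k^{12\alpha-4}\le k^{0.98}$. So (8) follows from
$$(64+7k)/71\le k^{0.02}\qquad(1/64\le k\le1).$$
The right side is concave and the left side is linear. They agree at $k=1$. At $k=1/64$ the left side is below $0.91$, while the right side is $2^{-0.12}>0.91$. ∎

**Lemma 5.** If $\alpha\le\alpha_q$, then $R$ is strictly negative on every set $W$ of at most $q+1$ points, and all kriging weights within $W$ are nonnegative. They are positive if $\alpha<\alpha_q$.

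**Proof.** We use induction on $|W|$, the case of two points being trivial. Take distinct $i,j\in W$ and put $S=W\setminus\{i,j\}$. By induction, $R$ is strictly negative on $S\cup\{j\}$, and the kriging weights of $i$ on $S$ form a probability vector. Since $|S|\le q-1$, Lemma 4 applies. By (3), the kriging weights $a$ of $i$ on $W\setminus\{i\}$ have the asserted signs.

Put $e=\delta_i-a$ and choose $l$ with $a_l>0$. Since $R$ satisfies the triangle inequality,
$$2\langle e,e\rangle=2\langle e,\delta_i-\delta_l\rangle=\sum_ma_m(R_{il}+R_{im}-R_{lm})\ge2a_lR_{il}>0 .$$
Every contrast on $W$ is the orthogonal sum of a multiple of $e$ and a contrast on $W\setminus\{i\}$. So $R$ is strictly negative on $W$. ∎

**Proof of Theorem 1.** For $\alpha<\alpha_q$, Lemmas 2 and 5 verify the hypotheses of Proposition 1(a) on every set of at most $q+1$ points. At $\alpha=\alpha_q$, the relevant submatrices of $C$ remain positive definite by Lemma 5, and the bounds pass to the limit. Part (b) is Example 1. ∎

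### A.4 Proofs of Theorems 2 and 3

For Euclidean distances and $0<\alpha<2$, the matrix $R$ is strictly negative on every finite set (Schoenberg, 1937).

**Proof of Theorem 2.** By continuity we may assume $\alpha<\alpha_q^E$. Lemma 2 gives positive equilibrium weights. We deduce positivity of the kriging weights by the Kelvin transform of classical potential theory (Landkof, 1972).

Let $|T|\le q$ and $j\notin T$, and let $a$ be the kriging weights of $j$ on $T$. Fix $i\in T$ and translate it to the origin. Put $\mu=\delta_j-a$, and let $c$ be the constant value of $R\mu$ on $T$. The inversion $x^*=x/|x|^2$ satisfies
$$|x^*-y^*|=\frac{|x-y|}{|x||y|}.$$
Let $T^*=\{0\}\cup\{x^*:x\in T\setminus\{0\}\}$. Let $\mu^*$ put mass $\mu_x|x|^\alpha$ at $x^*$ for each nonzero $x\in T\cup\{j\}$, and mass $-c$ at the origin.

The total mass of $\mu^*$ is $(R\mu)_0-c=0$. At the origin, $(R\mu^*)_0=\sum_{x\ne0}\mu_x=a_i$. For $y\in T\setminus\{0\}$,
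$$(R\mu^*)_{y^*}=|y|^{-\alpha}\Big(\sum_{x\ne0}\mu_x|x-y|^\alpha-c\Big)=-\mu_0=a_i .$$
So $R\mu^*=a_i$ throughout $T^*$. Let $w$ be the equilibrium weights of $T^*$, with $Rw=\sigma$ on $T^*$. Then
$$a_i=w'R\mu^*=|j|^\alpha\big((Rw)_{j^*}-\sigma\big). \tag{9}$$
The vector $w$ is a probability vector on at most $q$ points. By Lemma 2, $a_i>0$. Proposition 1(a) now proves part (a). Part (b) is Example 2. ∎

**Proof of Theorem 3.** By Proposition 1(b), it suffices to find a configuration with a negative equilibrium weight. This property survives small perturbations and is invariant under scaling. Any real configuration that has it can therefore be moved to the lattice.

(a) Draw a set $S$ of $q$ independent uniform points on the unit sphere in $\mathbb R^3$, and let $v$ be the uniform probability vector on $S$. The squared distance between two such points is uniform on $[0,4]$. Hence
$$E\,v'Rv=\frac{q-1}q\cdot\frac{2^\alpha}{1+\alpha/2}>\frac{q-1}q\,e^{\alpha/6}>1 .$$
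Fix distinct points with $v'Rv>1$. Their equilibrium weights $w$ maximize this quadratic form among vectors with sum one, so $\sigma=w'Rw>1$. At the center, $Rw=1$. By (4), the center has negative equilibrium weight once it is added to $S$.

(b) Let $M=\lceil12/\alpha\rceil$ and $\ell=\lfloor\log_2(10/\alpha)\rfloor+1$. In the complex plane take the origin and the points $2^k\omega$, where $0\le k\le\ell$ and $\omega^M=1$. There are $1+M(\ell+1)\le q+1$ points. Define
$$F(x)=\frac1M\sum_\omega|1-x\omega|^\alpha .$$
We claim that
$$F(1)\ge1-\frac1M,\qquad F(x)\ge1+\frac{\alpha^2x^2}{120}\quad(0<x\le\tfrac12). \tag{10}$$
The first bound follows from $\prod_{\omega\ne1}|1-\omega|=M$ and the arithmetic–geometric mean inequality.

For the second, use $e^t\ge1+t+t^2/4$ for $t\ge-\log2$. The average of $\log|1-x\omega|$ is $M^{-1}\log(1-x^M)\ge-2x^M/M$. At least $M/4$ roots have real part at most $-1/2$, and for these $\log|1-x\omega|\ge0.4x$. So
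$$F(x)\ge1+\frac{\alpha^2x^2}{100}-\frac{2\alpha x^M}M .$$
This proves (10), since $2\alpha/M\le\alpha^2/6$ and $x^{M-2}\le2^{-10}$.

Suppose all equilibrium weights are nonnegative. By uniqueness they are constant on each ring. Let $w_k$ be the total weight of ring $k$, let $w_*$ be the weight of the origin, and put $v_k=2^{\alpha k}w_k$. Equating the values of $Rw$ on ring $k$ and at the origin gives
$$(1-F(1))v_k=2^{\alpha k}w_*+\sum_{i<k}v_i\big(2^{\alpha(k-i)}F(2^{i-k})-1\big)+\sum_{i>k}v_i\big(F(2^{k-i})-1\big).$$
Every term on the right is nonnegative. By (10),
$$v_k\ge M(2^\alpha-1)v_{k-1}\ge8v_{k-1},\qquad v_0\ge\frac{\alpha4^{-\ell}}{10}v_\ell,\qquad v_0\ge Mw_* .$$
Thus $v_\ell\ge(2^\ell\alpha/10)v_\ell$. Since $2^\ell\alpha>10$, we get $v_\ell=0$, and then all weights vanish. This contradicts their sum being one. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollaries 1 and 2.** For Corollary 1, apply Theorem 1 with $\rho=1/e$ and $d(i,j)=(-\log C_{ij})^{1/\alpha_q}$. Under the hypothesis of Corollary 2, the nonzero values of this $d$ differ by a factor of at most two, so the triangle inequality holds. Example 1 shows that both statements are sharp. ∎

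**Proof of Corollary 3.** The Strong Irrepresentable Condition holds with a constant margin. In (6) we have $v\ge1-r$, so the absolute row sums of $C_{SS}^{-1}$ are at most $2/(1-r)$. Hence the smallest eigenvalue of $C_{SS}$ is at least $(1-r)/2$. Conditions (5)–(8) of Zhao and Yu (2006) thus hold with $c_1=0$, and their Theorem 4 applies. ∎

**Proof of Corollary 4.** Take $q=N-1$. At or below either threshold, $R$ is strictly negative with nonnegative kriging weights. This follows from Lemma 5, or from the proof of Theorem 2 and continuity.

The matrix $L$ in (5) is then the Laplacian of a network, which is connected because $L$ has rank $N-1$. By (5), $-R\nu/2$ is a voltage for the current $\nu=\delta_i-\delta_j$. Its drop from $i$ to $j$ is $R_{ij}$, so $R$ is the effective resistance.

Conversely, suppose $R$ is the effective resistance of a network with Laplacian $L_0$. Then $\langle\mu,\nu\rangle=\mu'L_0^+\nu$ for contrasts, where $L_0^+$ is the pseudoinverse. So $R$ is strictly negative and $L_0=L$. In particular, the kriging weights of each point on the others are nonnegative. It remains to exhibit a negative weight above each threshold.

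In Example 1, the kriging weights $a$ of $i$ on $S$ are uniform, and $(Qa)_l=2-\kappa(2s-1)/s<0$. So (3) gives a negative weight.

For $\alpha_q^E<\alpha<2$, use (9), whose derivation needs only strict negativity. Take $T^*$ to be the simplex of Example 2, translated to have a vertex at the origin, and take $j^*$ to be its center. Then
$$(Rw)_{j^*}-\sigma=1-\frac{q-1}qD^\alpha<0,$$
so the inverted configuration has a negative weight. For $\alpha\ge2$, three collinear points already violate the triangle inequality, which every effective resistance satisfies. ∎
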